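\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mfF}{\mathfrak{F}}
\newcommand{\mfP}{\mathfrak{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A short convergence proof for the coordinate-wise Fused Lasso algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coordinate-wise optimization solves the Lasso, but it can stall on the Fused
Lasso. \citet{HBS2010} proved that it reaches the global optimum once equal
coefficients are fused and then split again by maximum flows. In this article
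we give a simpler, self-contained proof of their theorem, for any design matrix
and any weighted graph. It rests on one identity, which shows that the
splitting rule computes a direction of steepest descent in the maximum norm. No
subgradients have to be constructed, no direction has to be rounded to a set,
and the max-flow min-cut theorem is not invoked.
\end{abstract}

\section{Introduction}
The Lasso \citep{Tibshirani1996} selects variables by penalizing the absolute
values of the regression coefficients. The Fused Lasso \citep{TSRZK2005} also
penalizes differences between coefficients that are expected to be similar. If
these pairs are the edges of an undirected graph $\G=(V,E)$ on
$V=\{1,\ldots,p\}$, the loss function is
\begin{equation}
g(\beta)=\frac12\|y-X\beta\|_2^2+\lambda_1\sum_{k=1}^p w_k|\beta_k|
+\lambda_2\sum_{(k,l)\in E,\,k<l}w_{kl}|\beta_k-\beta_l|,
\label{Eq:Loss}
\end{equation}
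where $y\in\R^n$, $X\in\R^{n\times p}$, $\lambda_1,\lambda_2\ge0$, and the
weights $w_k$ and $w_{kl}=w_{lk}$ are positive.

Because the last term couples the coefficients, a point that no single
coordinate can improve need not be optimal. \citet{FHHT2007} therefore let
neighboring coefficients move together, and for $X=I$ the path algorithm of
\citet{Hoefling2010} uses maximum flows to decide when such a group breaks up.
\citet{HBS2010} combined the two devices and proved convergence to the global
optimum for general $X$. Their proof has five lemmas. It uses the max-flow
min-cut theorem and certifies optimality by constructing a subgradient, which
for groups at zero requires an auxiliary Fused Lasso problem.

The closest later work is on the cut-pursuit algorithm of \citet{LO2017}, which
\citet{RL2018} extended to a class of losses containing \eqref{Eq:Loss}. The
latter proof, the most elementary that we know in this generality, replaces
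subgradients by directional derivatives and has two main stages. A minimum cut
in a two-layer network gives the best direction in $\{-1,0,1\}^p$ (their
Proposition 2.3), and a recursion rounds an arbitrary descent direction to one
of this form (their Lemma 2.1 and Proposition 2.4). The rounding can also be
done with the coarea formula \citep[see][]{CD2009,Bach2013}. Cut pursuit
assumes that every fused problem is solved exactly, which coordinate-wise
optimization does not guarantee.

From this work we take the directional derivative, its separation into upward
and downward moves and over groups \citep[see also][]{RL2019}, and the usual
count of partitions. Our simplification is to replace both stages by a single
calculation: we subtract the flow from the capacities and evaluate the result
at an arbitrary \emph{real} direction. The calculation is the classical one
behind flow duality \citep{FF1956}. For binary vectors it is known as
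reparameterization \citep[see][]{KR2007}, and it underlies the description of
all minimum cuts by \citet{PQ1980}. Here it gives, in one short lemma that
treats zero and non-zero groups alike, everything we need to know about the
splitting rule.

Section \ref{Sec:Algorithm} describes the algorithm and states the theorems,
and Section \ref{Sec:Discussion} discusses the argument. The appendix contains
the proofs, which use none of the results cited above.

\section{The Algorithm}\label{Sec:Algorithm}
We recall Algorithm 2 of \citet{HBS2010} in three steps: the coordinate-wise
procedure for given fused sets, the rule for splitting these sets, and the
order in which the two are applied. We write $x^+=\max(x,0)$ and
$x^-=\max(-x,0)$, componentwise for vectors, and $\one_F$ for the indicator
vector of $F\subseteq V$. As in the original proof, the sublevel sets of $g$
are taken to be bounded. This always holds if $\lambda_1>0$, and the remaining
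case is treated at the end of Appendix \ref{App:Naive}.

\subsection{The naive algorithm on fused sets}
\begin{definition}
An edge $(k,l)\in E$ is \emph{tied} at $\beta$ if $\beta_k=\beta_l$. A
\emph{fused set} is a subset of $V$ that is connected by the tied edges inside
it. The \emph{components} of $S\subseteq V$ are the maximal fused sets
contained in $S$, and $\mfP(\beta)$ is the partition of $V$ into its
components.
\end{definition}

Let $\mfF$ be a partition of $V$ into fused sets, each of which is treated as
one coordinate. The step for $F\in\mfF$ is
\[
T_F(\beta)=\beta+t\one_F,\qquad\text{where $t$ minimizes } g(\beta+t\one_F).
\]
The minimizer is unique if $X\one_F\neq0$. Otherwise we take the one closest to
$0$. Thus \emph{a step either leaves $\beta$ in place or strictly decreases
$g$}. We call $\beta$ a \emph{coordinate-wise minimum for $\mfF$} if
$T_F(\beta)=\beta$ for all $F\in\mfF$.

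A \emph{run} on $\mfF$ keeps an active collection $\A\subseteq\mfF$, initially
the sets on which $\beta$ is non-zero. It applies the steps $T_F$, $F\in\A$,
cyclically and replaces $\beta$ by any cluster point of the iterates. It then
adds to $\A$ all sets with $T_F(\beta)\ne\beta$, and repeats until no set is
added.

\begin{thm}\label{Thm:Naive}
A run on $\mfF$ started at $\beta$ ends at a coordinate-wise minimum $\beta'$
for $\mfF$. If $\beta$ is already such a minimum, then $\beta'=\beta$.
Otherwise $g(\beta')<g(\beta)$.
\end{thm}

The proof is in Appendix \ref{App:Naive}. Following \citet{HBS2010}, we count
an entire run as one iteration of the complete algorithm.

\subsection{Splitting the fused sets by a maximum flow}\label{Sec:Flow}
Fix $\beta$. With $\sign(0)=0$, the terms of $g$ that are differentiable at
$\beta$ have the partial derivatives
\[
\gamma_k=-\bigl(X^T(y-X\beta)\bigr)_k+\lambda_1w_k\sign(\beta_k)
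+\lambda_2\sum_{l:(k,l)\in E}w_{kl}\sign(\beta_k-\beta_l).
\]
Put $a_k=b_k=\gamma_k$ if $\beta_k\ne0$, and $a_k=\gamma_k+\lambda_1w_k$,
$b_k=\gamma_k-\lambda_1w_k$ if $\beta_k=0$. The network $\G(a)$ consists of
$V$, a source $s$ and a sink $r$, with capacities
\[
c_{sk}=a_k^-,\qquad c_{kr}=a_k^+,\qquad
c_{kl}=c_{lk}=\lambda_2w_{kl}\quad\text{for tied edges }(k,l),
\]
and capacity $0$ for all other ordered pairs. A \emph{flow} is an array with
$f_{kl}=-f_{lk}$ and $f_{kl}\le c_{kl}$ for all nodes $k,l$, and with
$\sum_lf_{kl}=0$ for $k\in V$. Its \emph{value} is $\sum_lf_{sl}$, and its
\emph{residual arcs} are the pairs $(k,l)$ with $f_{kl}<c_{kl}$. A flow of
maximum value has no residual path from $s$ to $r$, since more could be sent
along it. Choose maximum flows in $\G(a)$ and in the analogous network $\G(b)$,
and let
\begin{align*}
F_+&=\{k\in V:\text{a residual path in $\G(a)$ leads from $s$ to $k$}\},\\
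F_-&=\{k\in V:\text{a residual path in $\G(b)$ leads from $k$ to $r$}\}.
\end{align*}
These sets are disjoint by Lemma \ref{Lem:Steepest} below. To \emph{split}
$P\in\mfP(\beta)$ is to replace it by the components of $P\cap F_+$, of
$P\cap F_-$ and of $P\setminus(F_+\cup F_-)$.

\citet{HBS2010} set up separate networks for each $P$. We have only joined
them at $s$ and $r$. As there is no capacity between different sets $P$, the
maximum flows and the splits are the same.

\subsection{The complete algorithm}
After an initial run on the partition into singletons, the algorithm goes
through the following rules.
\begin{description}
\item[Fuse sets.] Make a run on $\mfP(\beta)$. Repeat this until a run leaves
$\beta$ unchanged.
\item[Split active sets.] Split the members of $\mfP(\beta)$ on which
$\beta\ne0$ and make a run on the resulting partition. If $\beta$ changes,
return to \emph{Fuse sets}.
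\item[Split inactive sets.] Split the members of $\mfP(\beta)$ on which
$\beta=0$ and make a run on the resulting partition. If $\beta$ changes, return
to \emph{Fuse sets}. Otherwise stop.
\end{description}

\begin{thm}[\citealp{HBS2010}, Theorem 2]\label{Thm:Complete}
From any starting point, and for any choice of cluster points and maximum
flows, the algorithm stops after finitely many runs at a global minimizer of
\eqref{Eq:Loss}. At this point $F_+=F_-=\emptyset$.
\end{thm}

The proof is in Appendix \ref{App:Complete}. The original pseudocode stops when
the rules no longer change the \emph{sets}, and this is the same criterion. If
the sets stay the same after a run, so does $\beta$, by Theorem
\ref{Thm:Naive}. The converse follows from the last assertion of Theorem
\ref{Thm:Complete}.

\section{Discussion}\label{Sec:Discussion}
The proof comes down to two facts. When fusing stalls, $\beta$ is optimal among
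the vectors that are constant on its fused sets, so this can happen only once
for each partition. When splitting stalls as well, the direction
$\one_{F_+}-\one_{F_-}$ does not descend, and since it is the steepest
direction, no direction does.

The argument also settles three points that the original proof passes over.
Fusion may produce a zero column $X\one_F$, in which case the quadratic
decrease in Lemma 1 of \citet{HBS2010} is lost; we use continuity of the steps
instead. The strict convexity used in their Lemma 5 may fail when $p>n$; we
count values of $g$ rather than points and do not need it. Finally, the
disjointness of $F_+$ and $F_-$, which for groups at zero come from different
networks, is now proved.

\appendix
\section{A brief introduction to directional derivatives}\label{App:Derivative}
Fix $\beta$ and let $\phi(d)=\lim_{t\downarrow0}(g(\beta+td)-g(\beta))/t$.
Differentiating \eqref{Eq:Loss} term by term gives, in the notation of Section
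\ref{Sec:Flow},
\begin{equation}
\phi(d)=\sum_{k\in V}(a_kd_k^+-b_kd_k^-)+\sum_{k,l\in V,\,k<l}c_{kl}|d_k-d_l|.
\label{Eq:Phi}
\end{equation}
This is a linear function plus non-negative multiples of the $|d_k|$ and
$|d_k-d_l|$, so it is positively homogeneous and subadditive. As $g$ is convex,
\begin{equation}
g(\beta+d)\ge g(\beta)+\phi(d).
\label{Eq:Convex}
\end{equation}

Call the components of $\{k:d_k>0\}$ and of $\{k:d_k<0\}$ the \emph{pieces} of
$d$, and let $d_C$ equal $d$ on $C$ and $0$ elsewhere. A tied edge that does
not lie inside one piece has $d_kd_l\le0$, and so $|d_k-d_l|=|d_k|+|d_l|$.
Hence \eqref{Eq:Phi} gives
\begin{equation}
\phi(d)=\sum_{\text{pieces }C}\phi(d_C)=\phi(d^+)+\phi(-d^-).
\label{Eq:Pieces}
\end{equation}
If $T_C(\beta)=\beta$, then $\phi(t\one_C)\ge0$ for all real $t$. Therefore
\begin{equation}
\phi(d)\ge0\quad\text{if $d$ is constant on $C$ and $T_C(\beta)=\beta$
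for every piece $C$ of $d$.}
\label{Eq:Stall}
\end{equation}

\section{Proof of Theorem \ref{Thm:Naive}}\label{App:Naive}
We check that the steps are continuous and then use the standard fixed-point
argument for descent methods \citep[see][]{Zangwill1969}.

\begin{proof}
Up to a term that does not depend on $t$, we have
$g(\beta+t\one_F)=\sum_j\psi_j(t-z_j(\beta))$, where each $\psi_j(x)$ is a
fixed positive multiple of $x^2$ or $|x|$ and each $z_j$ is affine. (There is
no square if $X\one_F=0$.) Let $D(t)$ be the right derivative of this sum. If
every $z_j$ changes by at most $\varepsilon$, the new right derivative lies
between $D(t-\varepsilon)$ and $D(t+\varepsilon)$, because the $\psi_j$ are
convex. So the ends $\inf\{t:D(t)\ge0\}$ and $\inf\{t:D(t)>0\}$ of the interval
of minimizers move by at most $\varepsilon$, and so does its point closest to
$0$. Thus $T_F$ is continuous.

For fixed $\A$, the iterates stay in a sublevel set and so have a cluster
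point. Let $\delta$ be any such point; the values of $g$ then decrease to
$g(\delta)$. Choose iterates $\beta^i\to\delta$ that all occur at the same
position in the cycle, and let $T$ be the full cycle of steps from that
position. Each $T(\beta^i)$ is again an iterate, so
\[
g(T(\delta))=\lim_i g(T(\beta^i))=g(\delta).
\]
A step that moves decreases $g$ strictly, hence $T_F(\delta)=\delta$ for all
$F\in\A$.

The collection $\A$ can grow only finitely often, and when it stops growing no
set outside $\A$ can move either. So $\beta'$ is a coordinate-wise minimum. If
$\beta$ was one already, no step has moved. If not, some step has moved, and
$g(\beta')<g(\beta)$.
\end{proof}

\begin{rem}
If $\lambda_1=0$, then $g$ may be constant along some lines. A step along such
a line is the identity, so only the existence of cluster points is in question.
Let $N$ consist of the vectors in the span of $\{\one_F:F\in\A\}$ on which both
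$X$ and the penalty vanish. Translation by $N$ preserves $g$ and commutes with
the steps, and the iterates are bounded modulo $N$. If cluster points are taken
modulo $N$, they therefore exist, and both theorems hold with the same proofs.
\end{rem}

\section{Proof of Theorem \ref{Thm:Complete}}\label{App:Complete}
We need one lemma, which holds at every point $\beta$.

\begin{lem}\label{Lem:Steepest}
The vector $d^*=\one_{F_+}-\one_{F_-}$ minimizes $\phi$ over $[-1,1]^p$. Every
minimizer equals $1$ on $F_+$ and $-1$ on $F_-$. In particular, these two sets
are disjoint.
\end{lem}

\begin{proof}
Let $f$ be the maximum flow in $\G(a)$, and extend $u\in[0,1]^p$ by $u_s=1$ and
$u_r=0$. Summing over all ordered pairs of nodes, we get
\begin{align*}
\sum_{k,l}c_{kl}(u_k-u_l)^+&=\phi(u)+\sum_{k\in V}a_k^-,\\
\sum_{k,l}f_{kl}(u_k-u_l)^+&=\frac12\sum_{k,l}f_{kl}(u_k-u_l)
=\sum_ku_k\sum_lf_{kl}=\sum_lf_{sl}.
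\end{align*}
The first line follows from \eqref{Eq:Phi} and
$a_k^-(1-u_k)+a_k^+u_k=a_ku_k+a_k^-$. The second uses $f_{kl}=-f_{lk}$ and
$\sum_lf_{kl}=0$ for $k\in V$. Subtracting,
\begin{equation}
\phi(u)=\text{const}+\sum_{k,l}(c_{kl}-f_{kl})(u_k-u_l)^+.
\label{Eq:Residual}
\end{equation}
The sum is non-negative, and it vanishes exactly when $u_k\le u_l$ on every
residual arc $(k,l)$. This condition forces $u=1$ on $F_+$. It is met by
$u=\one_{F_+}$, because no residual arc leaves $F_+\cup\{s\}$. So $\one_{F_+}$
minimizes $\phi(u)$ over $[0,1]^p$, and every minimizer equals $1$ on $F_+$.

The same holds for $\phi(-u)$ and $F_-$. Indeed, $\phi(-u)$ is obtained from
$\phi(u)$ by replacing $a$ with $-b$. Reversing all arcs and exchanging $s$
with $r$ turns $\G(b)$ into $\G(-b)$, and $F_-$ into the set reached from the
source.

By \eqref{Eq:Pieces}, these two facts and subadditivity, every $d\in[-1,1]^p$
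satisfies
\[
\phi(d)=\phi(d^+)+\phi(-d^-)\ge\phi(\one_{F_+})+\phi(-\one_{F_-})\ge\phi(d^*),
\]
and $\phi(d)=\phi(d^*)$ requires $d^+=1$ on $F_+$ and $d^-=1$ on $F_-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Complete}]
\emph{The algorithm stops.} Call $\beta$ \emph{stable} if it is a
coordinate-wise minimum for $\mfP(\beta)$. By Theorem \ref{Thm:Naive}, these
are the points at which \emph{Fuse sets} ends. A run on $\mfP(\beta)$ keeps all
tied edges tied. So it either reduces the number of sets in the partition, or
preserves the partition and ends at a stable point. Hence \emph{Fuse sets}
always reaches a stable point within $p$ runs.

Let $\beta$ be stable and let $d$ be constant on each member of $\mfP(\beta)$.
The pieces of $d$ are members of $\mfP(\beta)$, so \eqref{Eq:Stall} and
\eqref{Eq:Convex} give $g(\beta+d)\ge g(\beta)$. Thus $g(\beta)$ is the minimum
of $g$ over all vectors that are constant on each member of $\mfP(\beta)$, a
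number that depends only on the partition. So $g$ takes only finitely many
values at stable points. Every return to \emph{Fuse sets} follows a strict
decrease of $g$ and leads to another stable point. There can therefore be only
finitely many returns.

\emph{The final point $\beta$ is optimal.} The pieces of $d^*$ are the
components of $F_+$ and of $F_-$. Each was a fused set in one of the last two
runs, and neither run changed $\beta$. By Theorem \ref{Thm:Naive} and
\eqref{Eq:Stall}, we get $\phi(d^*)\ge0=\phi(0)$. Lemma \ref{Lem:Steepest} now
shows that $0$ minimizes $\phi$ over $[-1,1]^p$, and hence that
$F_+=F_-=\emptyset$. By homogeneity $\phi\ge0$ on $\R^p$, and by
\eqref{Eq:Convex}, $\beta$ is a global minimizer of $g$.
\end{proof}

\begin{thebibliography}{14}

\bibitem[Bach(2013)]{Bach2013}
F.~Bach.
\newblock Learning with submodular functions: A convex optimization
perspective.
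\newblock \emph{Foundations and Trends in Machine Learning}, 6:145--373, 2013.

\bibitem[Chambolle and Darbon(2009)]{CD2009}
A.~Chambolle and J.~Darbon.
\newblock On total variation minimization and surface evolution using
parametric maximum flows.
\newblock \emph{International Journal of Computer Vision}, 84:288--307, 2009.

\bibitem[Ford and Fulkerson(1956)]{FF1956}
L.~R. Ford and D.~R. Fulkerson.
\newblock Maximal flow through a network.
\newblock \emph{Canadian Journal of Mathematics}, 8:399--404, 1956.

\bibitem[Friedman et~al.(2007)]{FHHT2007}
J.~Friedman, T.~Hastie, H.~H\"ofling, and R.~Tibshirani.
\newblock Pathwise coordinate optimization.
\newblock \emph{Annals of Applied Statistics}, 1:302--332, 2007.

\bibitem[H\"ofling(2010)]{Hoefling2010}
H.~H\"ofling.
\newblock A path algorithm for the Fused Lasso Signal Approximator.
\newblock \emph{Journal of Computational and Graphical Statistics},
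19:984--1006, 2010.

\bibitem[H\"ofling et~al.(2010)]{HBS2010}
H.~H\"ofling, H.~Binder, and M.~Schumacher.
\newblock A coordinate-wise optimization algorithm for the Fused Lasso.
\newblock arXiv:1011.6409, 2010.

\bibitem[Kolmogorov and Rother(2007)]{KR2007}
V.~Kolmogorov and C.~Rother.
\newblock Minimizing nonsubmodular functions with graph cuts: a review.
\newblock \emph{IEEE Transactions on Pattern Analysis and Machine
Intelligence}, 29:1274--1279, 2007.

\bibitem[Landrieu and Obozinski(2017)]{LO2017}
L.~Landrieu and G.~Obozinski.
\newblock Cut pursuit: Fast algorithms to learn piecewise constant functions on
general weighted graphs.
\newblock \emph{SIAM Journal on Imaging Sciences}, 10:1724--1766, 2017.

\bibitem[Picard and Queyranne(1980)]{PQ1980}
J.-C. Picard and M.~Queyranne.
\newblock On the structure of all minimum cuts in a network and applications.
\newblock \emph{Mathematical Programming Study}, 13:8--16, 1980.

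\bibitem[Raguet and Landrieu(2018)]{RL2018}
H.~Raguet and L.~Landrieu.
\newblock Cut-pursuit algorithm for regularizing nonsmooth functionals with
graph total variation.
\newblock In \emph{International Conference on Machine Learning}, 2018.
\newblock Numbering as in arXiv:1802.04383.

\bibitem[Raguet and Landrieu(2019)]{RL2019}
H.~Raguet and L.~Landrieu.
\newblock Parallel cut pursuit for minimization of the graph total variation.
\newblock arXiv:1905.02316, 2019.

\bibitem[Tibshirani(1996)]{Tibshirani1996}
R.~Tibshirani.
\newblock Regression shrinkage and selection via the lasso.
\newblock \emph{Journal of the Royal Statistical Society Series B},
58:267--288, 1996.

\bibitem[Tibshirani et~al.(2005)]{TSRZK2005}
R.~Tibshirani, M.~Saunders, S.~Rosset, J.~Zhu, and K.~Knight.
\newblock Sparsity and smoothness via the fused lasso.
\newblock \emph{Journal of the Royal Statistical Society Series B}, 67:91--108,
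2005.

\bibitem[Zangwill(1969)]{Zangwill1969}
W.~I. Zangwill.
\newblock \emph{Nonlinear Programming: A Unified Approach}.
\newblock Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
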